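# Switching Investments with Improper Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and De Rooij showed that an online trader can collect the gain of any sequence of price swings while paying $-\ln\pi(x)$ plus a constant for each swing of size $x$, where $\pi$ is a suitable probability density. We ask whether $\pi$ has to be integrable, as Kraft's inequality suggests, and find that it does not. A nonincreasing $\pi$ can be used if and only if its masses on the intervals $[1,2),[2,4),[4,16),[16,65536),\dots$ are *square* summable. This sum of squares also determines the best constant per swing, up to a universal additive error. A bilinear version of the criterion describes how the charge for rises can be traded against the charge for falls. The new guarantees are out of reach of product priors, and they are impossible with three assets.

## 1 Introduction

*Investor* owns one unit of cash and may trade a single asset once a day. *Nature* sets the logprices $\Lambda(0)=0,\Lambda(1),\dots,\Lambda(T)$ and stops the game without warning. The *payoff* $\sigma{*}\Lambda$ of a strategy $\sigma$ is the natural logarithm of its final capital.

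A *regularisation* of $\Lambda$ is a subsequence $\boldsymbol z=z_0,\dots,z_m$ of the logprices that includes the first and the last, and alternately rises and falls. Its $m$ *blocks* have sizes $\Delta_i=|z_i-z_{i-1}|$. We study guarantees of the form

$$\sigma{*}\Lambda\;\ge\;\sum_{i=1}^m (z_i-z_{i-1})_+-\sum_{i=1}^m\bigl(\ell(\Delta_i)+c\bigr)\qquad\text{for all }\Lambda\text{ and }\boldsymbol z. \tag{1}$$

The *overhead* $\ell$ is any nonnegative nondecreasing function, and we write $\pi=e^{-\ell}$. Let $c^*(\ell)$ be the infimum of the $c\ge0$ for which some strategy satisfies (1). We call $\ell$ *attainable* if $c^*(\ell)<\infty$.

Koolen and De Rooij [8, Theorem 5] proved that $\ell$ is attainable when $\pi$ is a log-convex probability density and $e^x\pi(x)$ increases. Their strategy mixes over independent trading thresholds drawn from $\pi$, so that $\ell(\Delta_i)$ acts as a code length for block $i$. One therefore expects the Kraft condition $\int\pi<\infty$ to be necessary. Which overheads are in fact attainable?

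Let $\tau_0=1$ and $\tau_{n+1}=2^{\tau_n}$, and call the integers in $[\tau_n,\tau_{n+1})$ the $n$th *band*. Put

$$M_n:=\sum_{\tau_n\le x<\tau_{n+1}}\pi(x)\qquad\text{and}\qquad\|\pi\|:=\Bigl(\sum_{n\ge0}M_n^2\Bigr)^{1/2}.$$

We prove that there is a universal constant $C$ such that every overhead satisfies

$$\ln\bigl(1+\|\pi\|\bigr)-C\;\le\;c^*(\ell)\;\le\;\ln\bigl(1+\|\pi\|\bigr)+C. \tag{2}$$

Thus the exact condition is $\sum_n M_n^2<\infty$, whereas Kraft's is $\sum_n M_n<\infty$.

The square appears because blocks can be described in pairs. A small fall inside a long rise is worth trading only if it pays for specifying its own position. So in the best regularisation, each rise can be paired with a fall whose size is, on average, within about one exponential of its own. The two then share the cost of naming a band.

The pairing becomes explicit when rises and falls have different overheads $\ell_\pm=-\ln\pi_\pm$. Call positive integers $x,y$ *comparable*, written $x\sim y$, if $x\le2^y$ and $y\le2^x$. For overheads that increase by a bounded amount when their argument doubles, we prove that attainability is equivalent to

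$$J\;:=\;\sum_{x\sim y}\pi_+(x)\,\pi_-(y)\;<\;\infty. \tag{3}$$

*Example 1.* Take weights $w_n\in[0,1]$, not all zero, and let $\pi(x)=\sum_{n\ge1}w_n\tau_n^{-1}e^{-x/\tau_n}$. This function meets both shape requirements of [8]. The density $\tau_n^{-1}e^{-x/\tau_n}$ has mass between $3/4$ and $1$ on the positive integers, and its mass outside bands $n-1$ and $n$ is summable in $n$. So $\ell$ is attainable iff $\sum w_n^2<\infty$, while $\int\pi=\sum w_n$. If $k$ weights equal one and the rest vanish, then $c=\frac12\ln k+O(1)$ suffices. By Theorem 5 below, the strategy of [8] needs $c\ge\ln k-O(1)$, whichever density it is given. ◊

*Example 2.* Charge rises $\ell_+(x)=\ln(1+x)$, which corresponds to the improper scale-invariant prior. No integrable prior achieves even $\ln x+\ln\ln x+O(1)$. Charge falls $\ell_-(y)=r\ln(1+y)$. Since $\sum_{x:\,x\sim y}\pi_+(x)=\Theta(y)$, criterion (3) says that this pair is attainable iff $r>2$. ◊

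**Applications and Related Work.** To our knowledge, no earlier guarantee of the form (1) has a non-integrable $\pi$, and no converse to (1) was known.

*One-Way and Two-Way Trading.* Dawid et al. [1, Proposition 2.1] show that, for increasing $F$, Investor can keep his capital above $F$ of the highest price so far iff $\int_1^\infty F(y)y^{-2}\,dy\le1$. With $F(e^x)=e^x\pi(x)$ this reads $\int\pi\le1$. So Kraft's inequality is exact when only a single rise is rewarded and charged. Koolen and Vovk [10] characterise the guarantees for a single upcrossing. Our criterion concerns any number of compounding trades. Competitive analyses such as [2, 5] instead restrict the prices Nature may play.

*Prediction with Expert Advice and Compression.* Taking $\Lambda$ to be the difference between two cumulative code lengths turns (1) into a switching regret bound [8]. The standard switching codes [6, 9] use proper priors on the switching times, and Merhav [11] showed that logarithmic redundancy per switch is unavoidable. Suppose that two codes differ by at most $\kappa$ nats per symbol. Applying (2) to $\ell(\cdot/\kappa)$ gives redundancy $\sum_i(\ell(n_i)+O(1))$ against every segmentation with durations $n_i$, as soon as $\|\pi\|<\infty$. The proof of Theorem 6 exhibits three memoryless sources for which such a bound forces $\sum_x\pi(x)<\infty$.

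*Techniques.* Attainability can be restated as an inequality over all martingales. This duality is standard in game-theoretic probability [12] and adaptive online learning [4], and we use it in Section 3.3. We repeatedly remove subexponential factors by taking powers, as in Karush's proof of the Kraft–McMillan inequality [7]. Our pairing procedure treats the smallest fluctuation first, an idea taken from the pruning algorithm of [8].

**Outline.** Section 2 fixes notation and constructs a strategy whose prior uses a stack. Section 3 proves that (3) is sufficient. Section 4 proves that it is necessary, derives (2), and treats product priors and three assets.

## 2 Setting

We first define the guarantee for unequal overheads. We then draw two consequences from (3) and use them to build Investor's strategy. Throughout, $\lg$ denotes the binary logarithm.

### 2.1 Plays and Regularisations

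A *play* is a finite real sequence $\Lambda(0)=0,\dots,\Lambda(T)$. A *strategy* maps the logprices seen so far to the fraction, in $[0,1]$, of capital held in the asset until the next day. We write $\Lambda\Lambda'$ for the play that consists of the increments of $\Lambda$ followed by those of $\Lambda'$.

A regularisation $\boldsymbol z$ consists of times $0=t_0<\dots<t_m=T$ with logprices $z_i=\Lambda(t_i)$, and a labelling of the blocks as alternately *rises* and *falls*. Either label may come first. We require $z_i\ge z_{i-1}$ on rises and $z_i\le z_{i-1}$ on falls. Blocks of size zero are allowed for convenience. The converse for two assets does not use them.

Fix nondecreasing overheads $\ell_\pm:[0,\infty)\to[0,\infty)$. Let $\ell_i$ be $\ell_+$ if block $i$ is a rise, and $\ell_-$ otherwise. The *gain* and the *value* of $\boldsymbol z$ are

$$S(\boldsymbol z):=\sum_{i=1}^m(z_i-z_{i-1})_+\qquad\text{and}\qquad V_c(\boldsymbol z):=S(\boldsymbol z)-\sum_{i=1}^m\bigl(\ell_i(\Delta_i)+c\bigr).$$

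A strategy *guarantees* $V_c$ if its payoff is at least $V_c(\boldsymbol z)$ for every play and every regularisation of that play. The pair $\ell_\pm$ is *attainable* if this is possible for some $c\ge0$.

### 2.2 Comparable Sizes

**Definition 1.** *An overhead is $p$-moderate if $\ell(\lambda x)\le\ell(x)+p\ln\lambda$ for all $x\ge0$ and $\lambda\ge1$. The gap $g(x,y)$ between positive integers is the least integer $j\ge0$ such that $\lg\max\{x,y\}\le2^j\min\{x,y\}$.*

Thus $x\sim y$ iff $g(x,y)=0$. **Until the end of Section 3 we assume that $\ell_\pm$ are $p$-moderate and that $J<\infty$.** There, a *constant* may depend only on $p$ and on upper bounds for $J$, $\ell_+(1)$ and $\ell_-(1)$. We set $q:=2p+1$.

**Lemma 1.**

1. *There is a constant $a\ge0$ such that $\ell_\pm(x)\ge\frac12\lg x-a$ for all $x\ge2$.*
2. $Z:=\sum_{x,y\ge1}\pi_+(x)\pi_-(y)\,2^{-q\,g(x,y)}\le2^{p+2}J$.

*Proof.* A positive integer $y$ is comparable with all integers in $[2^{y-1},2^y]$. Hence $J\ge2^{y-1}\pi_+(2^y)\,\pi_-(1)\,y^{-p}$. Since $\ln2>\frac12$, this gives $\ell_+(2^y)\ge\frac12(y+1)-a$ for a suitable constant $a$. The first claim follows by monotonicity and symmetry.

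For the second claim, fix $j$ and let $s=2^j$. If $y\le x$ and $g(x,y)=j$, then $sx\le2^s2^{sy}\le2^{2sy}$ and $2sy\le2sx\le2^{sx}$. So the injective map $(x,y)\mapsto(sx,2sy)$ produces a comparable pair. Moderation gives

$$\pi_+(x)\pi_-(y)\le2^p4^{pj}\,\pi_+(sx)\pi_-(2sy).$$

The case $x\le y$ is symmetric. The pairs with gap $j$ therefore contribute at most $2^{p+1}4^{pj}2^{-qj}J=2^{p+1-j}J$ to $Z$. Sum over $j$. □

We obtain a probability distribution on pairs of positive integers,

$$\mu(x,y):=Z^{-1}\,\pi_+(x)\pi_-(y)\,2^{-q\,g(x,y)}.$$

### 2.3 Investor's Strategy $\sigma$

**Plans.** A *plan* is an initial position, asset or cash, together with positive integers $\delta_1,\dots,\delta_k$, where $k\ge0$. The entries are alternately rises and falls, starting with a rise iff the initial position is the asset. Put $h_0=0$, and let $h_i=h_{i-1}+\delta_i$ for a rise and $h_i=h_{i-1}-\delta_i$ for a fall.

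If entry $i$ is a rise, the plan sells everything on the first day after trade $i-1$ on which $\Lambda\ge h_i$. If it is a fall, the plan invests everything on the first such day on which $\Lambda\le h_i$. After $k$ trades it keeps its position. Plans are the price-switched strategies of [8], except that their trading levels are fixed in advance.

**The Stack Prior.** Choose the initial position with a fair coin, and start with an empty stack. Then repeatedly choose one of three actions uniformly at random.

- *Open.* Draw $(x,y)$ from $\mu$. If the next entry is a rise, output $x$ and push $y$. Otherwise output $y$ and push $x$.
- *Close.* Pop a number and output it. If the stack is empty, end the plan.
- *Stop.* End the plan.

The strategy $\sigma$ splits the initial capital among the plans according to this prior, and lets each plan manage its share.

A perfect matching of $1,\dots,k$ is *non-crossing* if it has no two pairs $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$. Its pairs are then nested like brackets, and each joins a rise to a fall. For any such matching, the prior probability of the plan is at least

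$$\tfrac12\,3^{-k-1}\,Z^{-k/2}\,\exp\Bigl(-\sum_{i=1}^k\ell_i(\delta_i)\Bigr)\prod_{\text{pairs }\{i,j\}}2^{-q\,g(\delta_i,\delta_j)}. \tag{4}$$

## 3 Payoff Bound

It suffices to compete with the regularisation of highest value. Section 3.1 shows that its large blocks are kept apart. Section 3.2 deduces that its blocks can be matched with small total gap, which bounds the payoff of $\sigma$ up to a term that depends on the range of the play. Section 3.3 removes that term.

### 3.1 Best Regularisations Are Well Spaced

**Lemma 2 (Spacing).** *Let $c\ge4+a+p$, let $\boldsymbol z$ maximise $V_c$ among the regularisations of a play, and suppose that $m\ge2$. Then $\Delta_i\ge4$ for all $i$. Moreover, whenever $i<j$ have equal parity,*

$$\Delta_{i+1}+\Delta_{i+3}+\dots+\Delta_{j-1}\;\ge\;\tfrac12\lg\min\{\Delta_i,\Delta_j\}.$$

*Proof.* Suppose that a smallest block has size below $4$. Merge it with its one or two neighbours, keeping their label. The gain drops by less than $4$. With one neighbour, the merged block is no larger than that neighbour, so the charges drop by at least $c$. With two, it is at most twice the larger neighbour, so the charges drop by at least $2c-p\ln2\ge c$. Both cases contradict maximality.

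For the second claim, let $F$ be the left-hand side and let $u=\min\{\Delta_i,\Delta_j\}$. We may assume that $F<u$. Among blocks $i,\dots,j$ there are $n\ge2$ with the label of block $i$. Let $U$ be the largest of their sizes. Merging blocks $i,\dots,j$ gives a block with that label and of size at most $nU$, and lowers the gain by exactly $F$.

Before the merge, these blocks were charged at least $\ell_i(U)+\ell_i(u)+(2n-1)c$. Afterwards the charge is at most $\ell_i(U)+p\ln n+c$. Maximality and Lemma 1 give

$$F\;\ge\;\ell_i(u)+2(n-1)c-p\ln n\;\ge\;\tfrac12\lg u-a+(n-1)(2c-p)\;\ge\;\tfrac12\lg u.\qquad\square$$

### 3.2 Pairing the Blocks

Spacing does not make neighbouring blocks comparable, because many small blocks may jointly separate two large ones. The next lemma shows that those small blocks are numerous enough to pay for the resulting gap.

**Lemma 3 (Pairing).** *Let $k$ be even and $R\ge2$, and let $\delta_1,\dots,\delta_k$ be integers in $[1,R]$. Suppose that whenever $i<j$ have equal parity,*

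$$\delta_{i+1}+\delta_{i+3}+\dots+\delta_{j-1}\;\ge\;\tfrac14\lg\min\{\delta_i,\delta_j\}. \tag{5}$$

*Then there is a non-crossing perfect matching whose gaps sum to at most $10k+2\lg\lg R$.*

*Proof.* Assume that $k\ge2$, and place the entries on a circle. The parity of an entry means the parity of its index. We maintain a partition of the circle into arcs. Each arc has exactly one unmatched entry, its *leader*, which is a largest entry of the arc. The leaders alternate in parity around the circle. Initially each entry is an arc.

While at least four arcs remain, pick a smallest leader and match it with the smaller of its two neighbouring leaders. Fuse the three arcs, with the other neighbour as leader. When two arcs remain, match their leaders. Every pair is adjacent among the unmatched entries when it is formed, so the matching is non-crossing.

The size $u$ of the picked leader never decreases from one fusion to the next. By induction we have the following property.

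> (∗) After a fusion at size $u$, every entry whose parity differs from that of its leader has size at most $u$.

Indeed, such an entry of the new arc either was of this kind in one of the two outer arcs, or lay in the middle arc, whose largest entry is $u$.

For $\theta\in\{1,2,4,\dots\}$, let $N_\theta$ count the pairs whose sizes $u\le v$ satisfy $u\le\theta<\lg v$. A pair with gap $g\ge1$ has $2^{g-1}u<\lg v$, so it is counted for at least $g-1$ values of $\theta$. The total gap is therefore at most $k/2+\sum_\theta N_\theta$.

Fix $\theta$, and consider the arcs just after the last fusion at size at most $\theta$, or the initial arcs if there is no such fusion. Call entry $i$ *large* if $\lg\delta_i>\theta$. Each pair counted by $N_\theta$, except possibly the final pair, has by now produced a large entry that is not a leader.

An arc with $n\ge1$ such entries contains $n+1$ large entries, since its leader is large too. These delimit $n$ disjoint stretches. Over all arcs we get at least $N_\theta-1$ disjoint stretches. At most one of them wraps around from index $k$ to index $1$, and we discard it.

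By (∗), all large entries of an arc have the parity of its leader. So by (5), the entries of the other parity in each remaining stretch sum to at least $\theta/4$. By (∗) again, each of these entries is at most $\theta$. Hence

$$N_\theta\;\le\;2+\frac4\theta\sum_{i:\,\delta_i\le\theta}\delta_i .$$

At most $1+\lg\lg R$ values of $\theta$ have $N_\theta>0$. Also $\sum_{\theta\ge\delta_i}\delta_i/\theta\le2$ for each $i$. The total gap is thus at most $k/2+2+2\lg\lg R+8k\le10k+2\lg\lg R$. □

Let $R(\Lambda):=\max\{2,\ \max\Lambda-\min\Lambda\}$, and fix a constant

$$c\;\ge\;\max\bigl\{4+a+p,\ \ 1+\ln18+\tfrac12\ln\max\{1,Z\}+10q\ln2\bigr\}. \tag{6}$$

**Theorem 1 (Stack Payoff).** *For every play $\Lambda$ and every regularisation $\boldsymbol z$ of $\Lambda$,*

$$\sigma{*}\Lambda\;\ge\;V_c(\boldsymbol z)-2q\ln\lg R(\Lambda).$$

*Proof.* We may assume that $\boldsymbol z$ maximises $V_c$. Let $k$ be the even member of $\{m-1,m\}$. For $1\le i\le k$, put $h_i=\lfloor z_i\rfloor$ if block $i$ is a rise and $h_i=\lceil z_i\rceil$ if it is a fall. Let $h_0=0$ and $\delta_i=|h_i-h_{i-1}|$. By Lemma 2, rounding preserves the direction of each block, and $\Delta_i/2\le\delta_i\le\Delta_i$. Hence (5) holds.

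Consider the plan with these entries that starts in the asset iff block $1$ is a rise. By induction it makes trade $i$ no later than day $t_i$, at a logprice at least as favourable as $h_i$. Trading at exactly $z_1,\dots,z_k$ would give payoff $S(\boldsymbol z)$, and each actual trade is worse by less than $1$. So the plan has payoff at least $S(\boldsymbol z)-m$.

By (4) and Lemma 3, the logarithm of its prior probability is at least

$$-\sum_{i=1}^m\ell_i(\Delta_i)-m\bigl(\ln18+\tfrac12\ln\max\{1,Z\}+10q\ln2\bigr)-2q\ln\lg R(\Lambda).$$

The payoff of $\sigma$ is at least the sum of these two bounds. □

### 3.3 Removing the Range Term

If Nature could force any shortfall below $V_c$, then by repetition she could force a shortfall that grows linearly. Theorem 1 excludes this. We now make the argument precise.

**Theorem 2 (Payoff Bound).** *If $\ell_\pm$ are $p$-moderate and $J<\infty$, then some strategy guarantees $V_c$, with $c$ as in (6).*

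*Proof.* Let $G(\Lambda):=\exp\max_{\boldsymbol z}V_c(\boldsymbol z)$, with $G=1$ on the empty play. We claim that

$$G(\Lambda\Lambda')\;\ge\;G(\Lambda)\,G(\Lambda'). \tag{7}$$

To see this, join best regularisations of the two plays. If the blocks at the junction have the same label, merge them. This preserves the gain and does not raise the charges, since $\ell_\pm(x+y)\le\ell_\pm(\max\{x,y\})+p\ln2$ and $c\ge p$.

A *lottery* is a random play generated by walking from the root to a leaf of a finite tree. Each edge carries a probability and a logprice increment $u$, and we require $\mathbb E\,e^u=1$ at every internal node. Every strategy has expected final capital $1$ in a lottery.

Let $X$ be a lottery, and let $B$ bound the sum of its absolute increments. The concatenation of $n$ independent copies of $X$ is a lottery with range at most $nB$. By (7) and Theorem 1,

$$\bigl(\mathbb E\,G(X)\bigr)^n\;\le\;\mathbb E\,G(X_1\cdots X_n)\;\le\;\bigl(\lg\max\{2,nB\}\bigr)^{2q}.$$

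Letting $n\to\infty$ gives $\mathbb E\,G(X)\le1$.

Now define $W(\Lambda):=\sup_X\mathbb E\,G(\Lambda X)$, where $X$ ranges over all lotteries, including the empty one. Then $W\ge G>0$, and $W=1$ on the empty play. Fix $\Lambda$ with $W=W(\Lambda)$ finite, and write $W_u$ for the value after one more increment $u$. Clearly $W_0\le W$. For $u<0<v$, the lotteries whose first increment is $u$ or $v$ show that

$$\frac{e^v-1}{e^v-e^u}\,W_u+\frac{1-e^u}{e^v-e^u}\,W_v\le W,\qquad\text{that is,}\qquad\frac{W_v-W}{e^v-1}\le\frac{W-W_u}{1-e^u}.$$

So there is a real $b$ such that $W_u\le W+b(e^u-1)$ for all $u$. Since $W_u\ge0$, letting $u\to\pm\infty$ shows that $0\le b\le W$. Investor puts the fraction $b/W$ of his capital in the asset. By induction his capital is always at least $W$, and hence at least $G$. □

By (7), the same strategy competes with every partition of the days into blocks, whether or not their directions alternate.

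## 4 Limits on the Overhead

We first show that every strategy must obey (3), and then assemble the characterisation. We end with two settings in which the ordinary Kraft condition is necessary. From here on, overheads need not be moderate unless this is stated.

### 4.1 A Bilinear Kraft Inequality

**Theorem 3 (Converse).** *If some strategy guarantees $V_c$ with $c\ge0$, then $J\le600\,e^{2c}$.*

*Proof.* Nature uses increments $+1$ and $-1$, with probabilities $e/(1+e)$ and $1/(1+e)$. Let $P$ denote the resulting probability of a finite path. Under $P$, Investor's capital measured in shares is a nonnegative martingale $K$ with initial value $1$. So for any prefix-free set of paths,

$$\sum_\Lambda P(\Lambda)K(\Lambda)\;\le\;1. \tag{8}$$

The guarantee says that $\ln K$ is at least the total size of the falls of any regularisation, minus its charges.

*Pieces.* A *piece* is an up-step followed by a possibly empty loop that never goes below the level just reached. Its *height* $Y$ is the height of the loop above that level.

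Consider the walk with the two step probabilities exchanged, run from $0$ until it hits $-1$. Its paths consist of such a loop and a final down-step, and they have the same probabilities as the corresponding pieces. So $P$ is a probability distribution on pieces, and the gambler's ruin formula gives $P(Y\ge y)=(e-1)/(e^{y+1}-1)$. It follows that

$$\tfrac13e^{-y}\;\le\;P(Y=y)\;\le\;e^{-y}\qquad\text{and}\qquad P(Y\ge1)<\tfrac12 .$$

*Words.* Draw independent pieces with heights $Y_1,Y_2,\dots$, and stop at the first $d$ with $Y_d\ge1$ and $d+Y_d\le2^{Y_d}$. If this happens, call the resulting path a *word* of type $(x,y):=(d+Y_d,Y_d)$. It has a regularisation that consists of a rise $x$ and a fall $y$.

Let $r_d<\frac12$ be the probability that $Y_d$ meets the stopping condition. Then $\sum_dr_d\le\sum_{y\ge1}(2/e)^y<3$, so $\prod_d(1-r_d)\ge\prod_d4^{-r_d}\ge1/64$. Hence each type with $1\le y<x\le2^y$ has probability at least $e^{-y}/192$.

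Fix $H\ge1$ and keep only the words with $y\le H$. Summing over these words,

$$\rho:=\sum_{\text{words }\omega}P(\omega)\,e^{y-2c}\,\pi_+(x)\pi_-(y)\;\ge\;\frac{e^{-2c}}{192}\sum_{y\le H}\ \sum_{y<x\le2^y}\pi_+(x)\pi_-(y). \tag{9}$$

Each kept word has at most $2^H$ pieces. They all have height at most $H$: since $2^y-y$ increases on the positive integers, an earlier piece higher than the last would have stopped the word.

*Repetition.* Concatenate $n$ kept words and append $H+1$ up-steps. The resulting play determines its pieces, because piece $j$ starts at the last visit to level $j-1$. It therefore determines its words. If it has $N$ pieces, then it ends at its first visit to level $N+H+1$. So for each $N\le n2^H$ these plays form a prefix-free set. Summing (8) over $N$ and inserting the guarantee gives

$$\rho^n\,e^{-c}\,\pi_+(H+1)\;\le\;n2^H .$$

Letting $n\to\infty$ yields $\rho\le1$. Letting $H\to\infty$ in (9), we find that the terms of $J$ with $x>y$ sum to at most $192e^{2c}$.

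Exchanging the roles of cash and asset gives the same bound for the terms with $x<y$. Finally, the term $(1,1)$ is at most $1$, and for $y\ge2$ the term $(y,y)$ is at most the term $(y,y-1)$. Thus $J\le1+3\cdot192e^{2c}$. □

### 4.2 The Attainable Overheads

**Theorem 4 (Characterisation).**

1. *A pair of $p$-moderate overheads is attainable iff $J<\infty$.*
2. *There is a universal constant $C$ such that (2) holds for every nondecreasing $\ell:[0,\infty)\to[0,\infty)$. In particular, $\ell$ is attainable iff $\sum_nM_n^2<\infty$.*

*Proof.* The first part combines Theorems 2 and 3. For the second, take $\ell_+=\ell_-=\ell$. Integers in the same band are comparable, and comparable integers lie in equal or adjacent bands. Hence

$$\|\pi\|^2\;\le\;J\;\le\;3\|\pi\|^2 .$$

If (1) holds, then Theorem 3 gives $1+\|\pi\|\le26e^c$. This is the lower bound in (2).

For the upper bound, assume that $\|\pi\|<\infty$. Replacing $\ell$ by $\ell+\ln(1+\|\pi\|)$, it suffices to bound $c^*(\ell)$ by a universal constant when $\|\pi\|\le1$. Define $\tilde\pi(x):=1$ for $x\le1$, and

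$$\tilde\pi(x):=x^{-2}\max\Bigl\{1,\ \sup_{1\le u\le x}u^2\pi(u)\Bigr\}\qquad\text{for }x\ge1 .$$

Then $\pi\le\tilde\pi\le1$. Since $\pi$ is nonincreasing, so is $\tilde\pi$. Since $x^2\tilde\pi(x)$ is nondecreasing, $\tilde\ell=-\ln\tilde\pi$ is a $2$-moderate overhead. It satisfies $\tilde\ell(1)=0$.

For $u\ge1$ we have $u^2\le4\sum_{1\le j\le u}j$, and so $\tilde\pi(x)\le x^{-2}\bigl(1+4\sum_{1\le j\le x}j\pi(j)\bigr)$ for $x\ge1$. Sum this over band $n\ge1$, using $\sum_{x\ge b}x^{-2}\le2/b$ and $\pi\le1$:

$$\tilde M_n\;\le\;\frac2{\tau_n}+8\sum_{j<\tau_{n+1}}\frac{j\,\pi(j)}{\max\{j,\tau_n\}}\;\le\;8(M_{n-1}+M_n)+\frac{2+4\tau_{n-1}^2}{\tau_n}.$$

The last term is summable, and $\tilde M_0=1$. So $\|\tilde\pi\|$ and the corresponding $\tilde J$ are universally bounded. Theorem 2 now gives (1) for $\tilde\ell$ with a universal $c$. Since $\tilde\ell\le\ell$, it gives (1) for $\ell$ too. □

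### 4.3 Product Priors

The strategy of [8] is a mixture in which the initial position is uniform and the thresholds $\delta_1,\delta_2,\dots$ are independent with a common density $\nu$. A component makes its $i$th trade once the logprice has moved by $\delta_i$ in its favour since the previous trade. No sharper analysis of this strategy can reach the new overheads.

**Theorem 5 (Product Priors).** *If this mixture satisfies (1) for some $\nu$, then $\sum_{x\ge1}\pi(x)\le5e^c$.*

*Proof.* Let Nature move back and forth between $0$ and an integer $L\ge1$ in unit steps, for an even number $m$ of blocks. A component sells only after up-steps and buys only after down-steps, so it trades at most $m$ times. Before trade $i$ it has seen a favourable move of exactly $\lceil\delta_i\rceil\le L$. As $\Lambda(T)=0$, its payoff is half the sum of its signed favourable moves, and the last, unfinished move is at most $L$.

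Put $A_L:=\int_0^Le^{\lceil\delta\rceil/2}\nu(\delta)\,d\delta$. Summing over the number of trades, the capital of the mixture is at most

$$e^{L/2}\sum_{j=0}^mA_L^j\;\le\;e^{L/2}(1+A_L)^m .$$

By (1), it is at least $\bigl(e^{L/2-c}\pi(L)\bigr)^m$. Letting $m\to\infty$ gives $\pi(L)\le e^{c-L/2}(1+A_L)$. Summing over $L$ gives at most $e^c\,(e^{1/2}+1)/(e^{1/2}-1)<5e^c$. □

### 4.4 Three Assets

Now let Investor divide his capital among assets with logprices $\Lambda_1,\Lambda_2,\Lambda_3$, where cash, if present, counts as one of them. For a partition $0=t_0<\dots<t_m=T$, let $r_{ij}=\Lambda_j(t_i)-\Lambda_j(t_{i-1})$ and $\Delta_i=\max_jr_{ij}-\min_jr_{ij}$. The analogue of (1) asks, for every play and partition, for payoff at least

$$\sum_{i=1}^m\Bigl(\max_jr_{ij}-\ell(\Delta_i)-c\Bigr). \tag{10}$$

With two assets this is possible whenever $\|\pi\|<\infty$, by the remark after Theorem 2 and the proof of Theorem 4. With three, a single block can be inserted between any two consecutive blocks, so blocks need no longer come in pairs.

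**Theorem 6 (Three Assets).** *If some strategy guarantees (10) with $c\ge0$, then $\sum_{x\ge1}\pi(x)\le38e^c$.*

*Proof.* Let $\varepsilon=1/(e^{13}+2)$. For $j,s\in\{1,2,3\}$, put $P_j(s)=1-2\varepsilon$ if $s=j$, and $P_j(s)=\varepsilon$ otherwise. Each day Nature picks a symbol $s$ and multiplies the price of every asset $j$ by $P_j(s)$. For fixed $T$, Investor's capital $Q(\boldsymbol s)$ then sums to $1$ over $\boldsymbol s\in\{1,2,3\}^T$. A block of $n$ days has size at most $13n$. For $j\ne j'$,

$$\beta:=\sum_s\sqrt{P_j(s)P_{j'}(s)}\;\le\;3\sqrt\varepsilon\;<\;1/162 .$$

*Colouring.* Given durations $n_1,\dots,n_m$, we colour the blocks with assets, as one three-colours a triangulated polygon [3]. Treat the blocks in order of decreasing duration, breaking ties by position. Give each block the least colour that differs from those of the nearest already coloured blocks on its left and right. Then for every $\theta$, consecutive members of the subsequence of blocks of duration at least $\theta$ have different colours.

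Let $\Omega$ be the set of day-by-day colour strings obtained in this way from $m$ durations with sum $T$. Each string determines its durations. Writing $d_H$ for Hamming distance, we claim that

$$\sum_{\omega'\in\Omega}\beta^{d_H(\omega,\omega')}\;\le\;2^m\qquad\text{for each }\omega\in\Omega. \tag{11}$$

Consider a block $I$ of $\omega$ with colour $j$, and suppose that $\omega'$ differs from $j$ on $d$ days of $I$. Between any two $j$-runs of $\omega'|_I$ of length at least $\theta$ lies a whole block of another colour with duration at least $\theta$. Summing this count over $\theta\ge1$ shows that the $j$-runs other than one longest run have total length at most $d$.

So at most $2d$ days of $I$ lie outside that run, and $\omega'|_I$ is determined by its first $2d$ and last $2d$ symbols. This leaves at most $81^d$ possibilities. Each block of $\omega$ therefore contributes a factor of at most $\sum_{d\ge0}(81\beta)^d\le2$, which proves (11).

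*Counting.* Put $w_\omega=\prod_ie^{-c}\pi(13n_i)$ and $A=\sum_{\omega\in\Omega}w_\omega$, and let

$$f_\omega(\boldsymbol s):=\Bigl(w_\omega\prod_tP_{\omega_t}(s_t)\Bigr)^{1/2}.$$

The guarantee implies that $f_\omega\le\sqrt Q$. We use the Cauchy–Schwarz inequality, and then $2\sqrt{ww'}\le w+w'$ together with (11):

$$A=\sum_{\boldsymbol s}\sum_\omega f_\omega^2\;\le\;\sum_{\boldsymbol s}\sqrt Q\sum_\omega f_\omega\;\le\;\Bigl(\sum_{\omega,\omega'}\sqrt{w_\omega w_{\omega'}}\,\beta^{d_H(\omega,\omega')}\Bigr)^{1/2}\le\;(2^mA)^{1/2}.$$

Hence $A\le2^m$. Summing over $T\le mN$ gives $\bigl(e^{-c}\sum_{n=1}^N\pi(13n)\bigr)^m\le mN2^m$. Let $m\to\infty$ and then $N\to\infty$ to get $\sum_{n\ge1}\pi(13n)\le2e^c$. Since $\pi\le1$ is nonincreasing, $\sum_{x\ge1}\pi(x)\le12+26e^c\le38e^c$. □

## 5 Conclusion

We determined which overheads can appear in the trading guarantee of Koolen and De Rooij, and we found the best constant per block up to a universal additive error. With two assets, the relevant Kraft sum runs over comparable pairs of a rise and a fall. This admits improper priors, and it lets Investor lower the charge for rises by raising the charge for falls. Product priors, and all strategies for three assets, remain subject to the ordinary Kraft condition.

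For equal overheads, the two conditions separate only across many bands, so the difference is structural rather than practical. We did not optimise the constant $C$. The strategy of Theorem 1 is an explicit mixture, but that of Theorem 2 is defined through a supremum, and we make no claim about the running time of either. It remains open whether every attainable overhead can be achieved in the $O(T^2)$ time of [8].

## References

1. Dawid, A.P., De Rooij, S., Grünwald, P., Koolen, W.M., Shafer, G., Shen, A., Vereshchagin, N., Vovk, V.: Probability-free pricing of adjusted American lookbacks, arXiv:1108.4113
2. El-Yaniv, R., Fiat, A., Karp, R.M., Turpin, G.: Optimal search and one-way trading online algorithms. Algorithmica 30(1), 101–139 (2001)
3. Fisk, S.: A short proof of Chvátal's watchman theorem. Journal of Combinatorial Theory B 24(3), 374 (1978)
4. Foster, D.J., Rakhlin, A., Sridharan, K.: Adaptive online learning. In: Advances in Neural Information Processing Systems 28 (2015)
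5. Fung, S.P.Y.: Optimal online two-way trading with bounded number of transactions, arXiv:1706.05320
6. Herbster, M., Warmuth, M.K.: Tracking the best expert. Machine Learning 32, 151–178 (1998)
7. Karush, J.: A simple proof of an inequality of McMillan. IRE Transactions on Information Theory 7(2), 118 (1961)
8. Koolen, W.M., De Rooij, S.: Switching investments. In: Proc. of the 21st International Conference on Algorithmic Learning Theory. pp. 239–254 (2010). Journal version: Theoretical Computer Science 473, 61–76 (2013). Theorem numbers refer to the conference version
9. Koolen, W.M., De Rooij, S.: Universal codes from switching strategies, arXiv:1311.6536
10. Koolen, W.M., Vovk, V.: Buy low, sell high. In: Proc. of the 23rd International Conference on Algorithmic Learning Theory. pp. 335–349 (2012)
11. Merhav, N.: On the minimum description length principle for sources with piecewise constant parameters. IEEE Transactions on Information Theory 39(6), 1962–1967 (1993)
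12. Shafer, G., Vovk, V.: Game-Theoretic Foundations for Probability and Finance. Wiley (2019)
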